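# When Does Satisficing Lead to Cooperation? Trembles and Traps in Mutual Interests Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pazgal [1995] conjectured that satisficers who maximize cumulative payoff relative to an adapting aspiration level play the Pareto dominant outcome of a mutual interests game with frequency tending to one as uniform trembles vanish. We show that this is true in almost every 2×2 game. For all other numbers of players and actions (at least two of each), we construct an open set of dominance solvable games in which the frequency tends to zero. More generally, let a player tremble with probability ε when she switches actions and with probability δ ∈ (0, ε] when she does not. In each format other than 2×2, cooperation is selected in all mutual interests games if and only if δ vanishes faster than every power of ε.

## 1. Introduction

How little can players understand and still learn to cooperate? The natural first test is a game with mutual interests (*MI*), in which everybody strictly prefers one action profile to all others. A rule that does not settle on cooperation there can hardly explain it where interests conflict.

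Satisficing rules have done well on this test and on harder ones. Karandikar, Mookherjee, Ray and Vega-Redondo [1998], Kim [1999], and Cho and Matsui [2005] obtain cooperation in classes of 2×2 games. Chasparis, Arapostathis and Shamma [2013] obtain efficient play in coordination games with many players and actions, and Marden, Young and Pao [2014] design a related rule that selects welfare maximizing profiles.

Pazgal [1995] studies the case-based decision makers of Gilboa and Schmeidler [1995, 1996]. Each player adds up, for each action, the differences between the payoffs it has given her and her current aspiration level, and chooses an action with the highest total. Her aspiration level moves toward the best payoff she has seen. Pazgal's convergence theorem assumes that she trembles only when she switches actions. His simulations suggest that this asymmetry is inessential. He conjectures that uniform trembles, as in Kandori, Mailath and Rob [1993] and Young [1993], select the *MI* profile as they vanish. To our knowledge the conjecture has remained open.

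We settle it. The conjecture is true in almost every 2×2 game, though not in all of them. With one more action or one more player, it fails on an open set of games, and the frequency of cooperation tends to zero. The same holds in every larger format. Equilibrium selection plays no role in this failure, because in our games the *MI* profile is the only one that survives iterated elimination of strictly dominated actions.

The obstacle is timing. A dissatisfied player keeps returning to each of her actions. In our games player 2 tries her cooperative action at regular intervals. Each attempt makes player 1 so dissatisfied with her own current action that she switches to cooperation, but too late. She waits there until an occasional bad experience drives her away. The lengths of these waits provide a feedback that keeps the two players out of phase. The feedback can be made to withstand any prescribed number of trembles.

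This last property lets us determine how much asymmetry in the noise is needed. Let ε be the probability of a tremble when switching, and δ ∈ (0, ε] the probability when staying. In any format other than 2×2, cooperation is selected in every *MI* game exactly when δ is eventually smaller than every power of ε. Even δ = ε¹⁰⁰ does not suffice. Bergin and Lipman [1996] showed that suitably chosen state dependent mutation rates can produce any selection. Here no polynomial advantage for the status quo produces the efficient selection in all games.

Two ideas in the proof come from elsewhere. Phase locking through occasional pulses is familiar from coupled oscillators (Mirollo and Strogatz [1990]), and comparing the numbers of trembles needed to enter and to leave a set follows Ellison [2000]. Our state space is infinite, and we prove the required estimates directly.

Section 2 gives the model and the results, and Section 3 the proofs. Section 4 presents an exceptional 2×2 game. Section 5 contains some remarks.

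## 2. Model and Results

There are $n\ge2$ players. Player $i$ has a finite set $A^i$ of at least two actions and a payoff function $u^i$ on $A=\prod_iA^i$. The *format* of the game is $|A^1|\times\dots\times|A^n|$. There is a profile $a^*$ such that the *shortfalls*

$$\ell^i(a)=u^i(a^*)-u^i(a)$$

are positive for all $i$ and all $a\ne a^*$. The *MI* games of a given format form an open subset of a Euclidean space, to which "open" and "almost every" refer.

Let $a_t$ be the profile played in period $t$. Player $i$ has an initial aspiration level $H_0^i$ and an adjustment rate $\alpha^i\in(0,1)$. Define

$$H_t^i=\alpha^iH_{t-1}^i+(1-\alpha^i)\max_{\tau\le t}u^i(a_\tau),\qquad U_t^i(b)=\sum_{\tau\le t:\ a^i_\tau=b}\big(u^i(a_\tau)-H_t^i\big).$$

In the first period she chooses uniformly. In period $t+1$ she *intends* to play $a_t^i$ if it maximizes $U_t^i$, and otherwise a uniformly drawn maximizer. She trembles with probability $\delta$ in the first case and $\varepsilon$ in the second. A trembling player chooses uniformly from $A^i$, and the others play as they intend. All draws are independent. Throughout,

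$$0<\delta\le\varepsilon\le 1/(2n).$$

Uniform trembles are the case $\delta=\varepsilon$. Pazgal's theorem, which we do not use, concerns $\delta=0$.

Let $\underline f$ and $\overline f$ be the lower and upper limits of $\frac1t\#\{\tau\le t:a_\tau=a^*\}$. Given a function $\delta(\varepsilon)$, we say that *cooperation is selected* if $\underline f\to1$ in probability as $\varepsilon\to0$. The conjecture is that cooperation is selected when $\delta(\varepsilon)=\varepsilon$. Our results hold for all initial aspiration levels and adjustment rates.

**Theorem 1:** *There is an open set of 2×2 MI games, whose complement has measure zero, such that for each game in the set there is a constant $C$ with $\underline f\ge1-C\varepsilon$ almost surely.*

**Theorem 2:** *Fix any format other than 2×2 and any integer $h\ge1$. There are a nonempty open set of MI games of this format and constants $C,\varepsilon_0>0$ with the following properties.*

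*(i) In each of these games, only $a^*$ survives iterated elimination of strictly dominated actions.*

*(ii) In each of them, if $\varepsilon^h\le\delta\le\varepsilon\le\varepsilon_0$, then almost surely $\overline f\le C\varepsilon$, and the periods in which all players intend $a^*$ have upper frequency at most $C\varepsilon^h$.*

**Theorem 3:** *For every MI game there are constants $C,K,\varepsilon_0>0$ such that $\underline f\ge1-C\delta/\varepsilon^K$ almost surely whenever $\varepsilon\le\varepsilon_0$.*

**Corollary:** *Fix a format other than 2×2 and a function $\delta(\varepsilon)\in(0,\varepsilon]$. Cooperation is selected in every MI game of this format if and only if $\delta(\varepsilon)/\varepsilon^k\to0$ for every $k$.*

## 3. Proofs

### 3.1 Preliminaries

Let $L_t^i(b)$ be the total shortfall of player $i$ in those of the first $t$ periods in which she played $b$. Then

$$|U_t^i(b)+L_t^i(b)|\le t\,|H_t^i-u^i(a^*)|.\tag{1}$$

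Every profile has conditional probability at least $\delta^n/|A|$ in every period. Hence $a^*$ is eventually played, after which $H_t^i-u^i(a^*)$ decays geometrically. For any $\eta\in(0,1]$ there is therefore an almost surely finite stopping time after which

$$L^i(b)\le\min L^i+\eta\quad\text{whenever player } i\text{ intends }b.\tag{2}$$

In each proof we fix $\eta$ and restart the clock at the end of the next period after this time in which $a^*$ is not played. This does not affect frequencies.

A *step* is a period in which the profile played is not $a^*$. Only steps change $L$. A step is *regular* if the intended profile is played. It is a *break* if $a^*$ was played in the previous period and is intended in this one. All other steps are *accidents*.

**Lemma 1:** *Given the history through any step, the next step exists almost surely, and:*

*(a) it equals any given profile $a\ne a^*$ with probability at least $\delta^n/|A|$;*

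*(b) it is an accident with probability at most $3n\varepsilon$;*

*(c) for any $b\ne a^{*1}$, the probability that it is a break in which player 1 alone deviates, to $b$, is at least $1/(2n|A^1|)$ times the probability that it is a break.*

**Proof:** Existence and (a) follow from the bound $\delta^n/|A|$. The first period after a step is an accident with probability at most $n\varepsilon$. In each later period up to the next step, the previous profile is $a^*$. If $a^*$ is intended, there can be no accident. If it is not, the probability of an accident is at most $n\varepsilon/(1-n\varepsilon)\le2n\varepsilon$ times that of a step. This gives (b). In a period in which a break is possible, its probability is at most $n\delta$, while the deviation in (c) has probability at least $(1-\delta)^{n-1}\delta/|A^1|\ge\delta/(2|A^1|)$. ∎

We repeatedly use the strong law for bounded martingale differences. If $\xi_s$ is an indicator determined by the history up to time $s+T$, with $T$ fixed, then almost surely

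$$\sum_{s\le t}\big(\xi_s-E[\xi_s\mid\text{history up to }s]\big)=o(t).$$

(Split the sum into residue classes modulo $T+1$.) Time may be counted in periods or in steps. Terms written $O(1)$ may depend on the starting state but not on the horizon.

Let $\rho=1+\max_{i,a}\ell^i(a)$ and

$$V=\sum_i\sum_{b\in A^i}\big(L^i(b)-\min L^i-\rho\big)^+.$$

**Lemma 2:** *Regular steps do not raise $V$. There is a constant $C$, depending only on the game, such that among consecutive steps of which $J$ are not regular, at most $CJ+O(1)$ start with $V>0$.*

**Proof:** By (2), an action played in a regular step ends at most $\rho$ above the minimum, so $V$ does not rise. Any step raises $V$ by at most $n\rho$.

There is an $r$ such that $r$ consecutive regular steps raise each player's minimum by at least 1. Indeed, until her minimum has risen by 1, she plays only actions that are less than 2 above its initial value, and this can happen only boundedly often. Such a block of $r$ steps lowers $V$ by at least $\min(V,1)$. Divide each of the at most $J+1$ maximal runs of regular steps into blocks. In each run at most one block is incomplete and at most one brings $V$ to zero. Every other block that starts with $V>0$ lowers it by at least 1. ∎

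### 3.2 Proof of Theorem 1

Call the actions $c$ and $d$, with $a^*=(c,c)$. Put $x=L^1(c)-L^1(d)$ and $y=L^2(c)-L^2(d)$. A sequence of profiles other than $a^*$ is *exact* if each action in it minimizes the corresponding $L^i$ when it is played. Call the game *good* if there is no infinite exact sequence from any starting state.

We first show that almost every game is good. Rescale the payoffs so that $\ell^i(d,d)=1$, and write $\mu_i=\ell^i(c,d)$ and $\nu_i=\ell^i(d,c)$. The profiles $(d,d)$, $(c,d)$ and $(d,c)$ move $(x,y)$ by $(-1,-1)$, $(\mu_1,-\mu_2)$ and $(-\nu_1,\nu_2)$ respectively. Let

$$\mu=\mu_1+\mu_2,\qquad\nu=\nu_1+\nu_2,\qquad\Delta=\mu_1\nu_2-\mu_2\nu_1.$$

These numbers are linearly independent over the rationals outside a countable union of zero sets of nonzero polynomials. Assume that they are independent, and suppose that an infinite exact sequence exists.

The sequence contains infinitely many off-diagonal profiles, since $(d,d)$ requires $x\ge0$ and lowers $x$ by 1. The difference $s=x-y$ is unchanged by $(d,d)$. The profile $(c,d)$ requires $s\le0$ and adds $\mu$ to it, while $(d,c)$ requires $s\ge0$ and subtracts $\nu$. So eventually $s\in[-\nu,\mu]$.

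Let $x_k$ and $s_k$ be the values just before the $(k+1)$-st off-diagonal profile. At that moment $x$ and $y$ have weakly opposite signs, so $|x_k|\le|s_k|$. If $j$ of the first $k$ off-diagonal profiles are $(d,c)$, then

$$s_k=s_0+k\mu-j(\mu+\nu),\qquad x_k\equiv x_0+k\mu_1-j(\mu_1+\nu_1)\pmod1.$$

Eliminating $j$ gives, for a constant $\theta$,

$$x_k\equiv\theta+\frac{k\Delta}{\mu+\nu}+\frac{\mu_1+\nu_1}{\mu+\nu}\,s_k\pmod1.$$

The numbers $1$, $\mu/(\mu+\nu)$ and $\Delta/(\mu+\nu)$ are rationally independent. By Kronecker's theorem, the multiples of the last two are jointly dense in the torus. Thus along some sequence $k\to\infty$ we have $s_0+k\mu\to0$ modulo $\mu+\nu$ and $\theta+k\Delta/(\mu+\nu)\to1/2$ modulo 1. Then $s_k\to0$, so $x_k\to0$. But also $x_k\to1/2$ modulo 1, a contradiction.

The good games form an open set. By Lemma 2, an infinite exact sequence enters the square $\{V=0\}=[-\rho,\rho]^2$. Given a convergent sequence of games that are not good, pass to a subsequence along which these entry points converge and each subsequent profile is eventually constant. The limit is an infinite exact sequence of the limit game.

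The same compactness argument shows that a good game has constants $\eta$ and $T$ such that no sequence of $T$ steps satisfying (2) starts in the square. Each run of regular steps therefore has fewer than $T$ steps that start with $V=0$. By Lemma 2, the number of steps in $t$ periods is at most $C'J+O(1)$, where $J$ is the number of irregular steps. Since $J\le2\varepsilon t+o(t)$, the theorem follows. ∎

### 3.3 Proof of Theorem 2

We define a nominal game, analyze an idealized version of its dynamics, and then transfer the conclusions to all nearby games.

**The games.** Every player has an action $d$. Players 1 and 2 also have an action $c$. One player has an action $p$. She is player 3 if $n\ge3$, and player 2 if $n=2$, in which case we number the players so that $|A^2|\ge3$. All remaining actions are *spare*. Let $a^*=(c,c,d,\dots,d)$.

Let $M\ge10^5$ be an integer with $M\equiv100\pmod{500}$, to be chosen later, and let

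$$R=2M-150.0002.$$

Table 1 gives the nominal shortfalls for $n=2$ and names the five types of profiles other than $a^*$.

Table 1:

| | $d$ | $c$ | $p$ |
|---|---|---|---|
| $d$ | *quiet*: 0.998, 1 | *offer*: $M$, $M$ | *pulse*: 1, 500 |
| $c$ | *wait*: 0, 1 | $a^*$: 0, 0 | *burn*: $R$, 500 |

For $n\ge3$, a profile without spare actions belongs to column $p$ if player 3 plays $p$, and to the column of player 2's action otherwise. Player 1's nominal shortfalls are as in the table. For the types (quiet, wait, offer, pulse, burn), player 2's are $(1,1,M,0,0)$ and player 3's are $(1,1,0,500,500)$. Those of any further players are 0.

For every $n$, at a profile containing a spare action, the nominal shortfall is $M^3$ for players who use a spare action and 0 for the others. Such profiles and steps are also called *spare*.

Our open set consists of the games whose shortfalls at all $a\ne a^*$ are positive and differ from the nominal ones by less than $\eta$. We choose $\eta<10^{-5}$ below, and use the same $\eta$ in (2).

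In these games $d$ strictly dominates the spare actions. Once they are removed, $d$ dominates $p$. Then $c$ dominates $d$ for player 1, and finally for player 2. This proves (i).

**The nominal dynamics.** Let

$$x=L^1(c)-L^1(d),\qquad y=L^2(c)-L^2(d),$$

and let $z=L^i(p)-L^i(d)$ for the player $i$ who has $p$. Define

$$\psi=x-y+z/500,\qquad\sigma=x+y+z/500,\qquad\lambda=10^{-5}.$$

Spare steps do not move $(x,y,z)$ nominally. Table 2 gives the nominal effects of the other steps, which are the same for all $n$. Its last column follows from (2) when the step is regular.

Table 2:

| Step | Change in $(x,y,z)$ | Change in $\psi$ | Change in $\sigma$ | *Admissible* if |
|---|---|---|---|---|
| quiet | $(-0.998,-1,-1)$ | 0 | $-2$ | $x,y,z\ge-\lambda$ |
| wait | $(0,-1,-1)$ | 0.998 | $-1.002$ | $x\le\lambda$; $y,z\ge-\lambda$ |
| offer | $(-M,M,0)$ | $-2M$ | 0 | $x\ge-\lambda$; $y\le\lambda$ |
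| pulse | $(-1,0,500)$ | 0 | 0 | $x\ge-\lambda$; $z\le\lambda$ |
| burn | $(R,0,500)$ | $2M-149.0002$ | $R+1$ | $x\le\lambda$; $z\le\lambda$ |

A *path* is any sequence of admissible steps with these nominal effects. Quiet steps and waits are called *ticks*.

The residue of $\psi$ modulo $2M$ measures the relative phase of players 1 and 2. Let $\|\psi\|\in[0,M]$ be the distance from $\psi$ to the nearest multiple of $2M$, and define the *margin*

$$m=\min(\|\psi\|,\sigma+3).$$

Any step, admissible or not, lowers $m$ by at most 150. An admissible quiet step starts with $\sigma\ge|\psi|-4\lambda$, so it ends with $m=\|\psi\|$. Hence on a path only waits and burns can change $\|\psi\|$ or lower $m$.

For an integer $\beta\ge501$, let

$$\mathcal K(\beta)=\{|x|,|y|\le\beta M,\ |z|\le\beta\}.$$

Paths do not leave $\mathcal K(\beta)$, and an arbitrary step maps it into $\mathcal K(\beta+500)$. The players can intend $a^*$ only if $x,y\le\lambda$, and

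$$x,y\le\lambda\ \text{ in }\mathcal K(\beta)\quad\Longrightarrow\quad m<\beta.\tag{3}$$

We will show that the margin is driven to nearly $M$. It is essential that the constants $\gamma$, $T_0$, $\kappa_0$, $\kappa_1$ and $\kappa(\beta)$ below do not depend on $M$, on the format, or on $h$.

**Lemma 3:** *(a) A path without burns that begins with a wait, at a state with $z\le\beta$, has at most one step that is not a wait. That step starts with $|x|\le\lambda$. The path has at most $\beta+501$ waits, and at most $\beta+1$ if it has no pulse.*

*(b) There is a constant $\gamma(\beta,T)$ such that a path from $\mathcal K(\beta)$ with at most $TM$ ticks has at most $\gamma(\beta,T)/150$ waits and burns. Along it, $\|\psi\|$ changes by at most $\gamma(\beta,T)$ and $m$ falls by at most $\gamma(\beta,T)$. Its length is bounded in terms of $\beta$, $T$ and $M$.*

**Proof:** In (a), $x$ starts at most at $\lambda$ and never rises. A step other than a wait requires $x\ge-\lambda$ and lowers $x$ by at least 0.998, so there is at most one. Each wait requires $z\ge-\lambda$ and lowers $z$ by 1, and only a pulse raises $z$.

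In (b), the bounds on $y$ allow at most $2\beta+T$ offers. Those on $z$ allow at most $(2\beta+TM)/500\le(\beta+T)M$ pulses. Since $R\ge M$, those on $x$ then allow at most $5\beta+3T$ burns. Part (a) bounds the number of waits before, between and after the burns. ∎

Call a state *settled* if

$$-M-1\le x\le2M-150,\qquad-2\le y\le M+1,\qquad-2\le z\le501.$$

Each of these six inequalities persists along a path once it holds. Settled states lie in $\mathcal K(501)$.

**Lemma 4:** *There are constants $T_0$ and $\kappa_1$ such that every path with $T_0M$ ticks, starting at a settled state with $\kappa_1\le\|\psi\|\le M-\kappa_1$, raises $\|\psi\|$ by at least 1.*

**Proof:** The idea is as follows. On one half of the circle, offers cause player 1's switches to $c$, and her waits are long on average. On the other half she switches on her own, and her waits are usually short. Both effects move $\psi$ toward $M$.

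Formally, choose an integer $T_0$ with $200(T_0/12-2)\ge2\gamma(501,12)+1$, and let $\kappa_1=\gamma(501,T_0)+1000$. By Lemma 3, the residue of $\psi$ stays in one of the arcs $[1000,M-1000]$ and $[M+1000,2M-1000]$. We use three facts.

- A stretch without offers has at most $M+3$ ticks.
- Just before an offer, $y\in[-2,\lambda]$ and $x\in[-\lambda,2M-150]$. Hence $|\psi-x|<4$, and $\psi$ equals its residue.
- Modulo 500, $z-y$ changes only at offers, where it falls by 100.

*Case 1: the first arc.* An offer leaves $x\le-996$. It is therefore followed by some number $w$ of waits and then a burn, where $w\ge z-\lambda$ for the value of $z$ at the offer. After the burn $\psi\ge850$. Quiet steps and pulses preserve $\psi$, and $x\ge\psi-4$, so there is no further wait or burn before the next offer. From one offer to the next, the residue thus changes by $0.998w-149.0002$.

Just before five consecutive offers, the numbers $z-y+3$ are positive and occupy five classes modulo 500 that are spaced 100 apart. Their sum is at least 1000. Since $w\ge(z-y+3)-6$, the five values of $w$ sum to at least 970. A group of five such cycles therefore raises the residue, and hence $\|\psi\|$, by more than 200.

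*Case 2: the second arc.* An offer starts with $x\ge M+996$ and ends with $996\le x<M$. So there is a burn between any two offers, and $x\ge-2$ from the first offer on. Just before each later burn, $x$ and $z$ lie in $[-2,\lambda]$.

Compare the states just before two consecutive such burns. Suppose that $w$ waits and $o$ offers occur between them. By Lemma 3(a), $w\le1002$. The residue changes by

$$\xi=0.998w-149.0002,$$

and $\psi$ itself changes by $\xi+2M(1-o)$. The latter change is at most $M+6$ in absolute value, so $o=1$. Now write

$$\psi=x+(z-y)-0.998z.$$

Both $x$ and $z$ change by at most $2+\lambda$, so $\xi$ is within 5 of a number congruent to $-100$ modulo 500. If $w\le502$, then $\xi\le352$, and so $\xi\le-95$. In any case $\xi\le851$, and so $\xi\le405$.

By Lemma 3(a), $w>502$ requires $|x|\le\lambda$ at some time between the two burns. Modulo 0.002, $x$ changes only at burns, where it falls by 0.0002. Hence $w>502$ in at most one of any ten consecutive intervals between burns. A group of ten such intervals lowers the residue by at least $9\cdot95-405=450$, and so raises $\|\psi\|$ by more than 200.

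In either case, the path consists of an initial piece, a number of complete groups, and a final piece. Each of these contains at most ten offers, and hence at most $11(M+3)\le12M$ ticks. There are at least $T_0/12-2$ groups, and each of the two end pieces changes $\|\psi\|$ by at most $\gamma(501,12)$. The choice of $T_0$ completes the proof. ∎

**Lemma 5:** *There are constants $\kappa_0$ and $\kappa(\beta)$, and lengths $\tau(\beta,M)$, with the following properties. Consider a path starting in $\mathcal K(\beta)$ with margin $m_0\ge\kappa(\beta)$. Throughout the path,*

$$m\ge m_0-\kappa(\beta)+\beta\ge\beta.$$

*If the path has $\tau(\beta,M)$ steps, it contains a quiet step that starts at a settled state and ends with $m\ge M-\kappa_0$.*

**Proof:** Put

$$\gamma_1=\gamma(\beta,2\beta),\quad\gamma_2=\gamma(501,T_0),\quad\kappa_0=\kappa_1+\gamma_2,\quad\kappa(\beta)=\beta+\gamma_1+2\kappa_0+3\gamma_2.$$

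Note that $M\ge m_0\ge\kappa(\beta)$.

After $2\beta M$ ticks the state is settled. Indeed, a coordinate that exceeds its upper bound falls by at least 0.998 at each tick. The lower bounds hold after any quiet step, and there is one because $\gamma_1<M$. Up to this time, $m\ge m_0-\gamma_1\ge\kappa_1$.

Cut the rest of the path into blocks of $T_0M$ ticks. Within a block $\|\psi\|$ changes by at most $\gamma_2$, and Lemma 4 applies unless the block starts with $\|\psi\|>M-\kappa_1$. By induction, every block starts with

$$\|\psi\|\ge\min(m_0-\gamma_1,\ M-\kappa_0)\ge\kappa_1.$$

Every complete block contains a quiet step, after which $m=\|\psi\|$. Since $m$ falls by at most $\gamma_2$ within a block, we have $m\ge m_0-\gamma_1-\kappa_0-3\gamma_2$ at all times.

By Lemma 4, one of the first $M+1$ blocks starts with $\|\psi\|>M-\kappa_1$. A quiet step in that block is as required. Lemma 3(b) bounds the number of steps needed. ∎

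**The actual dynamics.** For a spare action $b$ of player $i$, let $g_b=L^i(b)-L^i(d)$. A state is *calm* if

$$x,y\in[-2,2M],\qquad z\in[-2,502],\qquad g_b\ge-2\ \text{ for all spare }b.$$

It is *home* if in addition $m\ge M-\kappa_0-1$. By (2),

$$\text{a regular quiet step from }x,y\le2M,\ z\le502\text{ ends in a calm state.}\tag{4}$$

Each step lowers $g_b$ by at most $M+1$. A regular step that uses $b$ requires $g_b\le\eta$ and raises it by at least $M^3-1$. Starting from a calm state, $N$ steps thus include at most $2+2N/M^2$ regular steps that use $b$. If $M$ is at least twice the number of spare actions, they include

$$\text{at most }M+N/M\text{ regular spare steps.}\tag{5}$$

From an arbitrary state, the bound is $N/M+O(1)$.

The *shadow* of a sequence of steps starts at the actual state and follows the nominal increments. For $T$ steps it remains within $\eta T$ of the actual $(x,y,z)$ in each coordinate. Suppose that $\eta(T+1)\le\lambda$. Then every regular step that is not spare is admissible for the shadow. The players can intend $a^*$ only if the shadow has $x,y\le\lambda$. The two margins differ by less than 1. Consequently, by (4), a regular step that is the quiet step of Lemma 5 for the shadow brings the actual state home.

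**Lemma 6:** *There is an absolute constant $j$ with the following property. Given the format and an integer $k\ge1$, for every sufficiently large $M$ there are $T_1$ and $T_2$ such that, for all sufficiently small $\eta$ and $\varepsilon$:*

*(a) If the state is home and fewer than $k$ of the next $T_1$ steps are accidents, then it returns home within these steps, and $a^*$ is not intended in the meantime.*

*(b) From any calm state, home is reached within $T_2$ steps with conditional probability at least $\pi=\frac12(\delta^n/|A|)^j$.*

**Proof:** We choose $T_1$ and $T_2$ below, and then take $\eta$ with $\eta(T_1+T_2+1005)\le\lambda$.

(a) Let $\beta_i=502+500i$, and take

$$M\ge\kappa_0+1+\sum_{i<k}\big(\kappa(\beta_i)+150\big).$$

Let $\tau=\max_{i<k}\tau(\beta_i,M)$. By (5), we can choose $T_1$ so that at least $k(\tau+1)$ of the $T_1$ steps are not regular spare steps.

As long as $a^*$ has not been intended, there is no break. Ignoring regular spare steps, the shadow then consists of paths separated by accidents. By induction and Lemma 5, the path that follows the $i$-th accident (or the first path, for $i=0$) starts in $\mathcal K(\beta_i)$ with

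$$m\ge M-\kappa_0-1-\sum_{l<i}\big(\kappa(\beta_l)+150\big)\ge\kappa(\beta_i).$$

Lemma 5 and (3) show that $a^*$ is not intended along it. There are at most $k$ paths, so one has at least $\tau$ steps, and it brings the state home.

(b) Let $\kappa^*=\kappa(1002)$, $j_0=\lceil2\kappa^*/499\rceil$ and $j=2+501j_0$. We prescribe at most $j$ steps, regardless of the players' intentions.

The first two are an offer and a burn. They leave the shadow with $\sigma\ge M$ and $z\in[498,1002]$. Then, as long as $\|\psi\|<\kappa^*$, we prescribe one pulse followed by 500 waits. Each such round preserves $z$, raises $\psi$ by 499, and lowers $\sigma$ by 501. For large $M$, at most $j_0$ rounds bring the shadow to a state of $\mathcal K(1002)$ with $m\ge\kappa^*$. By Lemma 1(a), the prescribed steps occur with probability at least $(\delta^n/|A|)^j$.

Using (5), choose $T_2$ so that at least $j+\tau(1002,M)$ of the first $T_2$ steps are not regular spare steps. By Lemma 1(b), for small $\varepsilon$ there is probability at least $1/2$ that no accident occurs between the prescribed steps and step $T_2$. In that event Lemma 5 and (3) exclude breaks, and the state reaches home. ∎

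It remains to show that the process cannot spend long periods away from calm states.

**Lemma 7:** *Consider $N$ consecutive steps, including $F$ accidents and $D$ breaks. At most $3N/M+O(1)$ of the breaks are offers, and at least*

$$0.9N-4MF-2100D-O(1)$$

*of the steps end in a calm state. The $O(1)$ terms are uniformly bounded over calm starting states.*

**Proof:** We use the actual increments, and count the regular steps to which (4) may not apply.

*Offers.* A step lowers $y$ by at most 2. An offer that is regular or a break requires $y\le\eta$ and raises $y$ by at least $M-1$. There are thus at most $3N/M+O(1)$ of them.

*Pulses, burns and spare steps.* The same argument applied to $z$ gives at most $2N/499+O(1)$ regular pulses and burns. There are at most $N/M+O(1)$ regular spare steps.

We also need a sharper bound on burns. An offer lowers $x$ by at most $M+1$, and any other step by at most 2. A regular burn requires $x\le\eta$ and raises $x$ by at least $M+1$. There are therefore at most $5N/M+F+O(1)$ regular burns.

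*Waits from $z\le501$.* Apply Lemma 3(a) to the shadow that starts at such a regular wait. Within 1004 steps there must be a regular burn, a regular spare step, an irregular step, or the end of the sequence. So there are at most $1004(6N/M+2F+D)+O(1)$ such waits.

*Ticks from $z>501$.* Each of these lowers $(z-500.5)^+$ by at least $1/2$. Only irregular steps raise this quantity, each by at most 501. So there are at most $1002(F+D)+O(1)$ such ticks.

*Quiet steps from $x>2M$ or $y>2M$.* Each of these lowers $(x-2M+1)^++(y-2M+1)^+$ by at least 0.99. In a regular step or a break, a player plays $c$ only if she intends to. Hence only accidents raise this quantity, each by at most $2M$. So there are at most $3MF+O(1)$ such steps.

All other regular steps end in a calm state by (4). Adding these bounds and the $F+D$ irregular steps, and using $M\ge10^5$, gives the result. ∎

**Completion of the proof.** Let $k=h(nj+2)$. Take $M\ge126000\,n|A^1|$, and large enough for (5) and Lemma 6. Then fix $T_1$, $T_2$ and $\eta$. Take $\varepsilon_0$ small enough for Lemma 6 and so that $12nM\varepsilon_0\le0.1$. Below, $C$ denotes constants that do not depend on $\varepsilon$, $\delta$ or $t$.

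The visits to home cut the sequence of steps into *excursions*. Call an excursion *bad* if it is the initial one, if it has more than $T_1$ steps, or if $a^*$ is intended during it. Let $Z$ be the number of bad excursions that begin within the first $t$ steps. By Lemmas 1(b) and 6(a), an excursion from home is bad with conditional probability at most $(3n\varepsilon T_1)^k$. Hence, almost surely,

$$Z\le C\varepsilon^kt+o(t).\tag{6}$$

Among the first $t$ steps, consider those in bad excursions. Let $N$ be their number, $F$ and $D$ the numbers of accidents and breaks among them, and $G$ the number that end in a calm state.

Call a step *late* if it is in the initial excursion or is preceded by at least $T_1$ steps of its own excursion. Late steps lie in bad excursions, and all but at most $T_1Z$ of our $N$ steps are late. Whether a step is late is known before it is taken, so the strong law applies to the late steps. Lemma 1(b), Lemma 1(c) and the first assertion of Lemma 7 give

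$$F\le3n\varepsilon N+CZ+o(t),\qquad D\le6n|A^1|N/M+CZ+o(t).$$

Summing the second assertion of Lemma 7 over the bad excursions, we obtain

$$G\ge0.7N-CZ-o(t).\tag{7}$$

By Lemma 6(b), a late step that ends in a calm state is followed by a visit to home within $T_2$ steps with conditional probability at least $\pi$. At most $T_2+1$ steps of any one excursion are so followed. Thus

$$\pi(G-T_1Z)\le(T_2+1)Z+o(t).$$

Together with (6) and (7), this gives $N\le C\varepsilon^k\delta^{-nj}t+o(t)$.

A period in which $a^*$ is intended is a step with conditional probability at least $\delta/2$, and that step lies in a bad excursion. The first $t$ periods contain at most $t$ steps. So the periods in which $a^*$ is intended have upper frequency at most

$$C\varepsilon^k\delta^{-nj-1}\le C\varepsilon^h.$$

In any other period $a^*$ requires a tremble, so $\overline f\le C\varepsilon^h+n\varepsilon$. ∎

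### 3.4 Proof of Theorem 3 and the Corollary

Take $\eta=1$. We first show that, after a step that ends with $V=0$, the players can reach cooperation in bounded time using only trembles of probability $\varepsilon$. The route adapts the one in Lemma 2 of Pazgal [1995].

In any period, each player repeats her previous action with probability at least $\varepsilon/|A|$. Call the previous profile $a$ *exhausted* if $L^i(a^i)>\min L^i+1$ for all $i$. In that case nobody intends to repeat her action, so each player plays any given action with probability at least $\varepsilon/|A|$.

Repeat the profile just played until it is exhausted. Next, go through all profiles $a$ with $a^i\ne a^{*i}$ for every $i$. Play each at least once, and repeat it until $L^i(a^i)>L^i(a^{*i})+1$ for all $i$, at which point it is exhausted. Finally play $a^*$. Since we started with $V=0$, this takes at most $T$ periods, where $T$ depends only on the game. It has probability at least $(\varepsilon/|A|)^{nT}$. Afterwards $a^*$ is intended until $L$ changes, so the next step is a break.

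Suppose that the first $t$ periods contain $N$ steps, including $F$ accidents and $D$ breaks. Then

$$F\le3n\varepsilon N+o(t),\qquad D\le n\delta t+o(t).$$

For small $\varepsilon$, Lemma 2 shows that at least $N/2-C\delta t-o(t)$ steps end with $V=0$. Each is followed by a break within $T+1$ steps with conditional probability at least $(\varepsilon/|A|)^{nT}$. Therefore

$$(\varepsilon/|A|)^{nT}\,(N/2-C\delta t)\le(T+1)\,n\delta t+o(t).$$

This proves Theorem 3 with $K=nT$.

The "if" part of the Corollary follows. Conversely, suppose that $\delta(\varepsilon)/\varepsilon^k$ does not tend to zero for some integer $k$. Then $\delta(\varepsilon)\ge\varepsilon^{k+1}$ along a sequence $\varepsilon\to0$. Theorem 2 with $h=k+1$ gives an open set of games in which $\overline f\to0$ along this sequence. ∎

## 4. An Exceptional Stag Hunt

The exceptional set in Theorem 1 cannot be removed. The following example uses the arithmetic behind disjoint Beatty sequences (Skolem [1957]).

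Let $\theta_1=\sqrt2/4$ and $\theta_2=1/2-\theta_1$. Each of two players has shortfall 1 from playing $d$, whatever the other does. Player $i$ has shortfall $1/\theta_i-1$ from playing $c$ alone. Trembles are uniform.

Suppose that player $i$ has played $c$ in $N_i$ of the first $N$ steps, counted from the start of the game. With $x$ and $y$ as in Section 3.2,

$$x=N_1/\theta_1-N,\qquad y=N_2/\theta_2-N.$$

The $\theta_i$ are quadratic irrationals, so $|x|$ and $|y|$ are bounded below by a positive multiple of $1/N$. The error in (1) decays exponentially. Eventually, then, the signs of $x$ and $y$ determine the intentions exactly.

Consider the integer

$$J=2\theta_1x+2\theta_2y=2N_1+2N_2-N.$$

An off-diagonal profile raises $J$ by 1, and $(d,d)$ lowers it by 1. We have $J\le-1$ when $a^*$ is intended, and $J\ge1$ when $(d,d)$ is intended. Hence $\max(-J,0)$ falls by 1 whenever $a^*$ is intended and exactly one player deviates. It rises, by 1, only when $(d,d)$ is played without being intended.

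If $a^*$ is intended in $S$ of the first $t$ periods, comparing the numbers of falls and rises gives

$$\varepsilon(1-\varepsilon/2)\,S\le\frac\varepsilon2\,(t-S)+\frac{\varepsilon^2}4\,S+o(t).$$

Thus $\overline f\le1/3+O(\varepsilon)$ almost surely, and cooperation is not selected.

## 5. Concluding Remarks

1. The proofs of the theorems use the aspiration levels only through (2). The rule for breaking ties plays no role.

2. The open sets in Theorem 2 are small, and their games have shortfalls of very different sizes. We make no claim about the proportion of games in which the conjecture fails. The theorem is therefore compatible with Pazgal's simulations of randomly drawn games.

3. In our games the players agree on the best profile but rank the other profiles differently. We do not know whether uniform trembles select cooperation in almost every game with identical payoffs.
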